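# What function values are worth in a conjugacy condition: complexity bounds at minimizers without a Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjugate gradient methods of Yabe–Takano type correct the conjugacy condition with function values. We determine how much such values can gain for deterministic methods on strongly convex functions of $n\ge2$ variables with Lipschitz gradient, when the Hessian need not exist at the minimizer. Suppose that the gradient is directionally differentiable there, with remainder of order $1+\gamma$, $0<\gamma\le1$. Up to an additive constant, the worst-case number of evaluations needed for accuracy $\varepsilon$ lies between $n-1$ and $n+1$ times $\log\log(1/\varepsilon)/\log p$. Here $p=1+\gamma$ with function values and $p=1+\gamma/2$ without them, even if all higher derivatives are supplied. Thus function values strictly reduce the leading term when $n\ge4$. If the gradient is semismooth of order $\gamma$ at the minimizer, then $p=1+\gamma$ for first-order methods with or without values. The upper bounds come from a corrected Dai–Liao condition, which we also embed in a globally convergent sufficient descent method.

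**Mathematics Subject Classification.** 65K05, 90C53, 90C60.

**Keywords.** Yabe–Takano method, conjugacy condition, function values, semismooth gradient, order of convergence, lower bound.

## 1. Introduction

We study the unconstrained problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

for a continuously differentiable $f$ with gradient $g$. We write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Norms are Euclidean, $B(z,R)$ is a closed ball, and $\operatorname{Lip}$ denotes a Lipschitz constant.

A conjugate gradient method takes steps $x_{k+1}=x_k+\alpha_kd_k$, usually subject to the Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\rho_1\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{1.2}$$

We take $0<\rho_1<1/2$ and $\rho_1<\sigma<1$. Hestenes and Stiefel [9] required the directions to satisfy $d_k^Ty_{k-1}=0$. Dai and Liao [6] generalized this requirement to

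$$d_k^Ty_{k-1}=-\tau g_k^Ts_{k-1}. \tag{1.3}$$

Yabe and Takano [19] brought function values into (1.3) through the quantity

$$\theta(x,x')=6\big(f(x)-f(x')\big)+3\big(g(x)+g(x')\big)^T(x'-x) \tag{1.4}$$

of Zhang, Deng and Chen [20]. Dong, Li and He [7] then obtained variants with sufficient descent and global convergence on nonconvex functions.

The premise of these methods is that function values carry curvature information which should speed up minimization. Convergence theorems do not test this premise. We ask whether a method with function values can be faster than *every* method without them, and by how much.

We answer this under two standard substitutes for twice differentiability at a minimizer $x^*$. Let $g$ be Lipschitz and $0<\gamma\le1$. The first condition is directional differentiability with a remainder: for some positively homogeneous map $G$,

$$\|g(x)-G(x-x^*)\|\le M\|x-x^*\|^{1+\gamma}. \tag{D}$$

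The second is semismoothness of order $\gamma$ [14], which we use in the form

$$\|g(x)-\nabla^2f(x)(x-x^*)\|\le M\|x-x^*\|^{1+\gamma}\quad\text{for almost all }x. \tag{S}$$

Integration along rays shows that (S) implies (D) with constant $M/\gamma$. Continuously differentiable piecewise quadratic functions satisfy both conditions locally.

Let $\mathcal D_\gamma$ (respectively $\mathcal S_\gamma$) consist of the functions for which $x\mapsto g(x)-x$ is $\frac12$-Lipschitz, $\|x^*\|\le1$, and (D) (respectively (S)) holds on $\mathbb R^n$ with $M=1$. These functions are strongly convex.

A *method* is any deterministic rule that selects the next evaluation point from the earlier answers, with exact arithmetic and unlimited memory. An evaluation returns either $(f,g)$ or $g$ alone. Let $N(\varepsilon)$ be the least $N$ for which some method, on every function of the class, places one of its first $N$ evaluation points within distance $\varepsilon$ of $x^*$.

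**Theorem 1.1.** *Let $n\ge2$ and $0<\gamma\le1$, and define $p$ by the following table.*

| Class | Values and gradients | Gradients only |
|---|---|---|
| $\mathcal S_\gamma$ | $1+\gamma$ | $1+\gamma$ |
| $\mathcal D_\gamma$ | $1+\gamma$ | $1+\gamma/2$ |

*There is a constant $C=C(n,\gamma)$ such that, for $0<\varepsilon<1/3$,*

$$(n-1)\frac{\log\log(1/\varepsilon)}{\log p}-C\le N(\varepsilon)\le(n+1)\frac{\log\log(1/\varepsilon)}{\log p}+C. \tag{1.5}$$

*On $\mathcal D_\gamma$, the bounds remain true if each evaluation also returns all derivatives of order at least two that exist at the point.*

The second row shows that, for $n\ge4$, a function value is worth more than the Hessian and all higher derivatives together. The first row limits what quasi-Newton methods can achieve. When the Hessian is Lipschitz, reuse of secant information reduces the coefficient of $\log\log(1/\varepsilon)$ to $O(n/\log n)$; see Brent [2]. When the gradient is only strongly semismooth at $x^*$ ($\gamma=1$), every method needs asymptotically at least $n-1$ evaluations per doubling of the number of correct digits in the worst case.

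The closest earlier work concerns upper bounds. Jacobson and Oksman [10] used Euler's identity to minimize homogeneous functions in finitely many steps. Charisopoulos and Davis [4] obtained an $O(n\log\log(1/\varepsilon))$ bound for sharp semismooth functions with known optimal value. Our upper bounds develop these two ideas. Other superlinear results use generalized Jacobians [14], one-dimensional or other special structure [13], strict differentiability or conditions of Dennis–Moré type [1, 16], or higher-order models [8].

For lower bounds, we use a resisting oracle in the tradition of Nemirovsky and Yudin [12] and of Brent, Winograd and Wolfe [3]. Chewi, Bubeck and Salim [5] proved that function values help in a different task, the global search for stationary points of nonconvex functions of one variable. To our knowledge, the lower bounds in (1.5) and the resulting separation are new. They are the main contribution of this paper.

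Section 2 derives the corrected conjugacy condition and the algorithm, whose convergence is analyzed in Section 3. Section 4 proves the lower bounds. Section 5 extends them to higher derivatives and completes the proof of Theorem 1.1. Section 6 concludes.

## 2. Motivation and properties

The Yabe–Takano method replaces $y_{k-1}$ in (1.3) by

$$y_{k-1}+\rho\,\frac{\theta(x_{k-1},x_k)}{s_{k-1}^Tu_k}\,u_k,$$

where $\rho\ge0$ and $s_{k-1}^Tu_k\ne0$. In [7], $\theta$ is replaced by its positive part. For our purpose this construction has two drawbacks.

1. It is justified by a Taylor expansion, which is unavailable under (D) or (S).
2. It turns one scalar into a vector correction, and so needs the arbitrary vector $u_k$.

We look instead for the equation that the exact step $x^*-x$ satisfies. Put

$$E(x)=\tfrac13\theta(x,x^*)=2\big(f(x)-f(x^*)\big)-g(x)^T(x-x^*).$$

**Lemma 2.1.** *Let $g(x^*)=0$, and let $g$ be $L$-Lipschitz on a ball centered at $x^*$ that contains $x$ and $x+s$. Put $e=\|x-x^*\|$, $y=g(x+s)-g(x)$ and $\theta=\theta(x,x+s)$. Then*

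$$y^T(x^*-x)=-g(x)^Ts+\tfrac13\theta+E(x+s)-E(x),\qquad|\theta|\le6L\|s\|^2. \tag{2.1}$$

*If (D) or (S) holds on the ball, then $|E(x)|\le2Me^{2+\gamma}$. If (S) holds, then also*

$$|E(x+s)-E(x)|\le M(e+\|s\|)^{1+\gamma}\|s\|. \tag{2.2}$$

*Proof.* Expanding the definitions gives the identity. The bound on $\theta$ follows from $\theta/3=2\big(f(x)-f(x+s)+g(x)^Ts\big)+y^Ts$.

With $u=x-x^*$, we have $E(x)=2\int_0^1g(x^*+tu)^Tu\,dt-g(x)^Tu$. Under (D), the terms containing $G$ cancel and the rest is at most $2Me^{2+\gamma}$.

The function $E$ is Lipschitz on the ball, and $\nabla E(x)=g(x)-\nabla^2f(x)u$ almost everywhere. Hence (S) gives (2.2). Since $E(x^*)=0$, it also gives the bound on $E$. ∎

Dropping the terms with $E$ leads to the conjugacy condition

$$d^Ty=-g(x)^Ts+\tfrac{\rho}{3}\,\theta,\qquad\rho\in\{0,1\}. \tag{2.3}$$

For $\rho=0$ this is (1.3) with $\tau=1$, and it uses no function values.

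We impose (2.3) along $n$ directions. Fix $\nu\ge1$. At a point $x$ with $g(x)\ne0$, put $t=\min\{1,\|g(x)\|\}^\nu$. For $j=1,\dots,n$, choose a unit vector $v^{(j)}$ orthogonal to $y^{(1)},\dots,y^{(j-1)}$, and set

$$s^{(j)}=tv^{(j)},\qquad y^{(j)}=g(x+s^{(j)})-g(x).$$

One choice is the normalized projection of $-g(x)$ onto the orthogonal complement of the earlier $y^{(i)}$, when it is nonzero. On a strictly convex quadratic this gives the conjugate gradient directions.

If the $y^{(j)}$ are linearly independent, define $\hat d(x)$ by

$$\hat d(x)^Ty^{(j)}=-g(x)^Ts^{(j)}+\tfrac{\rho}{3}\,\theta(x,x+s^{(j)}),\qquad j=1,\dots,n. \tag{2.4}$$

As in [7], a restart rule secures global convergence. With $\hat d_k=\hat d(x_k)$, let

$$d_k=\begin{cases}\dfrac{\|g_k\|^2}{-g_k^T\hat d_k}\,\hat d_k,&\text{if }\hat d_k\text{ exists and }-g_k^T\hat d_k>\min\{\tfrac12,\|g_k\|\}\|g_k\|\|\hat d_k\|,\\[2mm]-g_k,&\text{otherwise.}\end{cases} \tag{2.5}$$

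In both cases the sufficient descent condition $g_k^Td_k=-\|g_k\|^2$ holds.

**Algorithm 2.2.**

Step 1. Choose $x_1$, and set $\rho=\nu=1$ and $k=1$.

Step 2. Stop if $g_k=0$. Otherwise compute $d_k$ from (2.4) and (2.5).

Step 3. Find $x_{k+1}=x_k+\alpha_kd_k$ satisfying (1.2). In the first case of (2.5), try $x_k+\hat d_k$ first, and accept it if it satisfies (1.2).

Step 4. Increase $k$ by one and go to Step 2.

Unlike the methods in [7], this algorithm uses $O(n^2)$ storage.

## 3. Global and local convergence of the method

We assume in this section that the algorithm does not stop at a stationary point.

**Assumption 3.1.** The set $\{x:f(x)\le f(x_1)\}$ is bounded, and $g$ is Lipschitz on a neighborhood of it.

**Theorem 3.2** (Zoutendijk condition; see [18]). *Under Assumption 3.1, any iteration with $g_k^Td_k<0$ and steps satisfying (1.2) has $\sum_k(g_k^Td_k)^2/\|d_k\|^2<\infty$.*

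**Theorem 3.3.** *Under Assumption 3.1, Algorithm 2.2 satisfies $\lim_{k\to\infty}\|g_k\|=0$.*

*Proof.* By (2.5), the $k$th term of the series in Theorem 3.2 is at least $\|g_k\|^2\min\{1/4,\|g_k\|^2\}$. ∎

**Theorem 3.4.** *Let $g(x^*)=0$. On a ball about $x^*$, let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient. Consider the following cases.*

1. *(D) or (S) holds on the ball, $\rho=\nu=1$, and $p=1+\gamma$.*
2. *(S) holds on the ball, $\rho=0$, $\nu=2$, and $p=1+\gamma$.*
3. *(D) holds on the ball, $\rho=0$, and $\nu=p=1+\gamma/2$.*

*In each case there are $C,\delta>0$, depending only on $n,\gamma,\mu,L,M$ and the radius of the ball, such that $\hat d(x)$ exists and*

$$\|x+\hat d(x)-x^*\|\le C\|x-x^*\|^p\qquad\text{whenever }0<\|x-x^*\|\le\delta. \tag{3.1}$$

*In case 1, if $x^*$ is a limit point of Algorithm 2.2, then $x_k\to x^*$. Moreover, all late iterations take $x_{k+1}=x_k+\hat d_k$ and use $n+1$ evaluations.*

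*Proof.* Let $e=\|x-x^*\|$ be small. Then $(\mu e)^\nu\le t\le(Le)^\nu$, so $t=O(e)$.

Let $Y$ be the matrix with rows $y^{(j)T}/t$. Each row has norm at most $L$. The distance of row $j$ from the span of the earlier rows is at least $v^{(j)T}y^{(j)}/t\ge\mu$. Hence $|\det Y|\ge\mu^n$, and Hadamard's inequality gives $\|Y^{-1}\|\le\sqrt n\,L^{n-1}/\mu^n$.

By (2.1) and (2.4), the $j$th component of $Y(x+\hat d-x^*)$ is

$$t^{-1}\Big(\tfrac{\rho-1}{3}\,\theta(x,x+s^{(j)})+E(x)-E(x+s^{(j)})\Big).$$

By Lemma 2.1, this is $O(e^{2+\gamma}/t)$ in case 1, $O(t+e^{1+\gamma})$ in case 2, and $O(t+e^{2+\gamma}/t)$ in case 3. Each bound is $O(e^p)$, which proves (3.1).

Now $\hat d=x^*-x+o(e)$, so $-g(x)^T\hat d\ge\mu e^2+o(e^2)$. The test in (2.5) therefore holds for small $e$. The bound on $E$ and (3.1) give

$$f(x+\hat d)-f(x)=\tfrac12g(x)^T\hat d+o(e^2),\qquad g(x+\hat d)^T\hat d=o(e^2).$$

So the first trial point satisfies (1.2). Once an iterate is close enough to $x^*$, (3.1) keeps all later iterates close and forces convergence. ∎

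## 4. Lower bounds for all methods

From now on, $x_1,x_2,\dots$ denote the evaluation points of an arbitrary method. The letter $C$ denotes absolute constants, which may change from line to line.

The hard functions have the form $h(x-x^*)+r(x)$, with $h$ homogeneous and $r$ a small remainder. Before answering each new evaluation, we move the minimizer while preserving all earlier answers. Relative to the scale of the older points, a move of size $\Lambda$ costs a remainder of size about $\Lambda$ if values must be preserved. It costs only about $\Lambda^2$ if they need not be. This is the source of the two exponents.

### 4.1. Two tools

A *jet* is a triple $(x,v,q)$ consisting of a point, a value and a gradient. For two jets, put

$$T_{ij}=2(v_i-v_j)+(q_i+q_j)^T(x_j-x_i).$$

This is one third of (1.4). The following criterion is due to Wells [17] and Le Gruyer [11]. We recall a proof in the style of [15], because we need its scaling property.

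**Lemma 4.1.** *Let $\eta>0$. A nonempty, possibly infinite family of jets is interpolated by a function $\psi$ on $\mathbb R^n$ with $\operatorname{Lip}\nabla\psi\le\eta$ if and only if*

$$2\eta|T_{ij}|+\|q_i-q_j\|^2\le\eta^2\|x_i-x_j\|^2\quad\text{for all }i,j. \tag{4.1}$$

*If the family is invariant under $(x,v,q)\mapsto(tx,t^2v,tq)$ for $t>0$, then $\psi$ can be chosen positively homogeneous of degree two.*

*Proof.* Put

$$P_i=\tfrac12(x_i+q_i/\eta),\quad V_i=x_i-P_i,\quad m_i=\frac{v_i}{2\eta}+\frac{\|x_i\|^2}4,\quad\kappa_i=m_i-\tfrac12\|P_i\|^2.$$

Direct expansion gives

$$\begin{aligned}\kappa_j-\kappa_i-P_i^T(V_j-V_i)&=m_j-m_i-P_i^T(x_j-x_i)-\tfrac12\|P_j-P_i\|^2\\&=\frac{\eta^2\|x_i-x_j\|^2-\|q_i-q_j\|^2-2\eta T_{ij}}{8\eta^2}.\end{aligned}$$

If $\psi$ exists, then $\psi/(2\eta)+\|\cdot\|^2/4$ is convex with $1$-Lipschitz gradient. The middle expression is then nonnegative. Since $T_{ji}=-T_{ij}$, (4.1) follows.

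Conversely, assume (4.1). The convex function $K(V)=\sup_i\{\kappa_i+P_i^T(V-V_i)\}$ satisfies $K(V_i)=\kappa_i$ and $P_i\in\partial K(V_i)$. Its Moreau envelope $m(x)=\min_V\{K(V)+\frac12\|x-V\|^2\}$ thus has $m(x_i)=m_i$ and $\nabla m(x_i)=P_i$.

The map $2\nabla m-\mathrm{id}$ is nonexpansive, so $\psi=\eta(2m-\frac12\|\cdot\|^2)$ is the required interpolant. If the family is invariant, then $K$, $m$ and $\psi$ are homogeneous. ∎

**Lemma 4.2.** *Let $\delta_{ij}\le2$ be a pseudometric on $\{1,\dots,k\}$. Suppose that*

$$|\alpha_i|\le A,\quad|\alpha_i-\alpha_j|\le A\delta_{ij},\qquad|\beta_i|\le B,\quad|\beta_i-\beta_j|\le B\delta_{ij},$$

*and that $\alpha$ vanishes on a subset $J$. Then there are numbers $\lambda_i$, vanishing on $J$, such that*

$$|\alpha_i\beta_j-\alpha_j\beta_i+\lambda_i-\lambda_j|\le2kAB\delta_{ij}^2,\quad|\lambda_i-\lambda_j|\le6kAB\delta_{ij},\quad|\lambda_i|\le12kAB.$$

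*Proof.* Put $\omega_{ij}=\alpha_i\beta_j-\alpha_j\beta_i$. Then $\omega$ vanishes on $J\times J$. We use no other property of $J$, so if $J$ is empty we replace it by any singleton.

Consider a path $i_0,\dots,i_l$ with $l\le k$ and length $\ell=\sum_s\delta_{i_{s-1}i_s}$. The quantity

$$\sum_s\omega_{i_{s-1}i_s}-\omega_{i_0i_l}$$

is unchanged when constants are added to $\alpha$ and $\beta$. To estimate it, we may therefore assume that $\alpha_{i_0}=\beta_{i_0}=0$. The identity

$$\omega_{ij}=\alpha_i(\beta_j-\beta_i)-\beta_i(\alpha_j-\alpha_i) \tag{4.2}$$

then bounds its absolute value by $2AB\ell^2\le2kAB\sum_s\delta_{i_{s-1}i_s}^2$.

Give the edge $(i,j)$ the cost $\omega_{ij}+2kAB\delta_{ij}^2$. By the preceding estimate, simple cycles and simple paths from $J$ to $J$ have nonnegative cost. Let $\lambda_j$ be the least cost of a walk from $J$ to $j$, with the empty walk allowed. These numbers are finite and vanish on $J$, and

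$$\lambda_j-\lambda_i\le\omega_{ij}+2kAB\delta_{ij}^2.$$

Exchanging $i$ and $j$ gives the first claim. The other two follow from $\delta_{ij}\le2$ and the bound $|\omega_{ij}|\le2AB\delta_{ij}$ given by (4.2). ∎

### 4.2. Moving the minimizer

Let $\mathcal H(\eta)$ be the set of $C^1$ functions $h$ that are positively homogeneous of degree two and satisfy $\operatorname{Lip}(\nabla h-\mathrm{id})\le\eta$.

We say that $z$ has *clearance* $c$ from a finite set of distinct points $x_i$ if it is at distance at least $c$ from each point and from each line through two of them. Equivalently,

$$\|a(x_i-z)-b(x_j-z)\|\ge c\,|a-b|\qquad\text{for all }i,j\text{ and all }a,b\in\mathbb R. \tag{4.3}$$

In the next lemma, $I$ will index the older evaluations and $J$ the recent ones.

**Lemma 4.3.** *Let $x_1,\dots,x_k$ be distinct, and partition their indices into $I$ and $J$. Let $\eta,\zeta\in(0,1]$, $h\in\mathcal H(\eta)$ and $0<c\le R$. Suppose that $z$ has clearance $2c$ from all the points and clearance $2R$ from those indexed by $I$. Let $w$ satisfy*

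$$\|w\|\le\zeta c/k,\qquad\nabla h(x_j-z)^Tw=0\quad(j\in J),$$

*and put $z'=z+w$ and $\Lambda=k\|w\|/R$. For each of the following two statements, there are $h'\in\mathcal H(\eta+C\zeta)$ and a $C^1$ function $\phi$ vanishing on $B(z',R/2)$ for which it holds.*

(a) *The functions $h'(\cdot-z')+\phi$ and $h(\cdot-z)$ have the same values and gradients at all $x_i$, and $\operatorname{Lip}\nabla\phi\le C\Lambda$.*

(b) *These functions have the same gradients at all $x_i$, $\operatorname{Lip}\nabla\phi\le C^k\Lambda$, and*

$$\|\nabla\phi(x)\|\le C^k\zeta^{-1}\Lambda^2\|x-z'\|\quad\text{for all }x.$$

*Proof.* We may assume that $w\ne0$. Note that $\Lambda\le\zeta$. The point $z'$ has clearance $c$ from all the points and clearance $R$ from those indexed by $I$.

*Step 1: geometry.* Put

$$u_i=x_i-z,\quad u_i'=x_i-z',\quad G_i=\nabla h(u_i),\quad e_i=\|u_i'\|,\quad\delta_{ij}=\Big\|\frac{u_i'}{e_i}-\frac{u_j'}{e_j}\Big\|.$$

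For $a,b\ge0$, write $D=\|au_i-bu_j\|$ and $D'=\|au_i'-bu_j'\|$. Then

$$|a-b|\|w\|\le\zeta D',\quad D\le(1+\zeta)D',\quad\|aG_i-bG_j\|\le4D',\quad ab\,e_ie_j\delta_{ij}^2\le D'^2. \tag{4.4}$$

The first two inequalities follow from (4.3). The third holds because $\nabla h$ is homogeneous and $2$-Lipschitz. The last follows from $D'^2=(ae_i-be_j)^2+ab\,e_ie_j\delta_{ij}^2$.

Set $\alpha_i=G_i^Tw/e_i$ and $\beta_i=1/e_i$. Then $\alpha$ vanishes on $J$, and (4.3) and (4.4) give

$$|\alpha_i|\le4\|w\|,\qquad|\alpha_i-\alpha_j|\le4\|w\|\delta_{ij},\qquad|\beta_i-\beta_j|\le\delta_{ij}/c.$$

On $I$ we have the better bounds $\beta_i\le1/R$ and $|\beta_i-\beta_j|\le\delta_{ij}/R$. The extension

$$\tilde\beta_j=\min\Big\{1/R,\ \min_{i\in I}(\beta_i+\delta_{ij}/R)\Big\}$$

agrees with $\beta$ on $I$ and satisfies the better bounds for all indices.

*Step 2: radial corrections.* Apply Lemma 4.2 to $\alpha$ and $\tilde\beta$. We obtain numbers $\lambda_i$, vanishing on $J$, with

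$$|\lambda_i|\le C\Lambda,\qquad|\lambda_i-\lambda_j|\le C\Lambda\delta_{ij}. \tag{4.5}$$

Put $\omega_{ij}=\alpha_i\beta_j-\alpha_j\beta_i$. Replacing $\beta$ by $\tilde\beta$ does not change $\omega_{ij}$ if both indices lie in $I$ or both lie in $J$. For $i\in I$ and $j\in J$, the change has absolute value

$$|\alpha_i|\,|\beta_j-\tilde\beta_j|\le4\|w\|\delta_{ij}\big(|\beta_i-\beta_j|+\delta_{ij}/R\big).$$

Let $X_{ij}=4\|w\|\delta_{ij}|\beta_i-\beta_j|$ if exactly one of $i,j$ lies in $I$, and let $X_{ij}=0$ otherwise. We have shown that

$$|\omega_{ij}+\lambda_i-\lambda_j|\le C\Lambda\delta_{ij}^2+X_{ij}. \tag{4.6}$$

Since $X_{ij}\le4\zeta\delta_{ij}^2$, it follows that

$$|\omega_{ij}+\lambda_i-\lambda_j|\le C\zeta\delta_{ij}^2. \tag{4.7}$$

*Step 3: the function $h'$.* This step uses only (4.5) and (4.7). Put $q_i=\lambda_iu_i'$ and $G_i'=G_i-q_i$, and define

$$A_{ij}=G_i^Tu_j-G_j^Tu_i,\qquad A_{ij}'=G_i'^Tu_j'-G_j'^Tu_i'.$$

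Since $u_i'^Tu_j'=e_ie_j(1-\delta_{ij}^2/2)$, we have

$$A_{ij}-A_{ij}'=e_ie_j\Big(\omega_{ij}+(\lambda_i-\lambda_j)\big(1-\tfrac12\delta_{ij}^2\big)\Big). \tag{4.8}$$

By (4.4), (4.5) and (4.7),

$$ab|A_{ij}-A_{ij}'|\le C\zeta D'^2,\qquad\|aq_i-bq_j\|\le C\Lambda D'. \tag{4.9}$$

For the second inequality, assume by symmetry that $be_j\le ae_i$. Then $be_j\delta_{ij}\le D'$, and the left side is at most $|\lambda_i|D'+|\lambda_i-\lambda_j|be_j$.

By Euler's identity, the jets of $h-\frac12\|\cdot\|^2$ on the rays through the $u_i$ are

$$\Big(au_i,\ \tfrac{a^2}{2}(G_i-u_i)^Tu_i,\ a(G_i-u_i)\Big),\qquad a\ge0. \tag{4.10}$$

For two of these jets, $T=abA_{ij}$. When $D>0$, condition (4.1) reads

$$S+\sqrt{S^2+Q^2}\le\eta,\qquad S=\frac{ab|A_{ij}|}{D^2},\quad Q=\frac{\|a(G_i-u_i)-b(G_j-u_j)\|}{D}.$$

In particular, $S,Q\le1$. Form $S'$ and $Q'$ in the same way from the primed vectors. By (4.4) and (4.9),

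$$S'\le(1+\zeta)^2S+C\zeta,\qquad Q'\le(1+\zeta)Q+C\zeta.$$

Hence $S'+\sqrt{S'^2+Q'^2}\le\eta+C\zeta$. If $D=0$, then $a=b$ and either $a=0$ or $i=j$, so there is nothing to check.

Apply Lemma 4.1 to the primed version of (4.10), and add $\frac12\|\cdot\|^2$. This gives $h'\in\mathcal H(\eta+C\zeta)$ with $\nabla h'(u_i')=G_i'$.

*Step 4: proof of (a).* The function $\phi$ must have the jets $(x_i,v_i,q_i)$, where

$$v_i=h(u_i)-h'(u_i')=\tfrac12\big(G_i^Tw+\lambda_ie_i^2\big).$$

For $i\in J$, both $v_i$ and $q_i$ vanish. For $i\in I$, we have $|v_i|\le C\Lambda e_i^2$ and $\|q_i\|\le C\Lambda e_i$. By linearity, these jets have $T_{ij}=A_{ij}-A_{ij}'$.

If $i\in I$, then $\delta_{ij}\le2\|x_i-x_j\|/e_i\le2\|x_i-x_j\|/R$. Also $e_ie_j|\beta_i-\beta_j|\le\|x_i-x_j\|$. Therefore $e_ie_jX_{ij}\le8\Lambda\|x_i-x_j\|^2$ for all pairs. Combining this with (4.5), (4.6) and (4.8), and taking $a=b=1$ in (4.4) and (4.9), we get

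$$|T_{ij}|\le C\Lambda\|x_i-x_j\|^2,\qquad\|q_i-q_j\|\le C\Lambda\|x_i-x_j\|.$$

These inequalities persist when we add the jets $(x,0,0)$ for all $x\in B(z',R/2)$, because $\|x_i-x\|\ge e_i/2$ for $i\in I$. Lemma 4.1 now supplies $\phi$.

*Step 5: proof of (b).* We first shrink the corrections. The numbers $0,\lambda_1,\dots,\lambda_k$ cut out at most $k$ bounded intervals of the real line. Let $U$ be the union of those shorter than $\Delta=\Lambda^2/\zeta$, and put

$$\lambda_i^\sharp=\int_0^{\lambda_i}\mathbf 1_U(s)\,ds.$$

The numbers $\lambda_i^\sharp$ vanish on $J$, satisfy (4.5), and obey $|\lambda_i^\sharp|\le k\Delta$. Moreover,

$$\big|(\lambda_i-\lambda_j)-(\lambda_i^\sharp-\lambda_j^\sharp)\big|\le\frac{|\lambda_i-\lambda_j|^2}{\Delta}\le C\zeta\delta_{ij}^2.$$

Indeed, the left side is at most $|\lambda_i-\lambda_j|$, and it is zero when $|\lambda_i-\lambda_j|<\Delta$. So $\lambda^\sharp$ also satisfies (4.7). We construct $h'$ by Step 3, now with $q_i=\lambda_i^\sharp u_i'$.

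It remains to arrange that $\nabla\phi(x_i)=q_i$, with no condition on the values. Fix a smooth radial cutoff $\chi$ that equals one near $0$ and is supported in the open unit ball. Start with $\phi=0$, which is correct on $J$, and treat the indices $j\in I$ one at a time.

Let $t_j$ be the smaller of $e_j/2$ and the distance from $x_j$ to the points already treated, including those in $J$. Put $\xi_j=q_j-\nabla\phi(x_j)$, and add to $\phi$ the function

$$\xi_j^T(x-x_j)\,\chi\big((x-x_j)/t_j\big).$$

This corrects the gradient at $x_j$ and leaves the treated points unaffected. On its support, $\|x-z'\|>e_j/2\ge R/2$.

Suppose that before this addition, for some $K\ge1$,

$$\operatorname{Lip}\nabla\phi\le K\Lambda,\qquad\|\nabla\phi(x)\|\le Kk\Delta\|x-z'\|.$$

Then $\|\xi_j\|\le2Kk\Delta e_j$. We also have $\|\xi_j\|\le CK\Lambda t_j$. If $t_j=e_j/2$, this follows from (4.5) and $\nabla\phi(z')=0$. Otherwise it follows from (4.9), by comparison with the nearest treated point.

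The added function has gradient at most $C\|\xi_j\|$ and Hessian at most $C\|\xi_j\|/t_j$ in norm. So both bounds persist with $CK$ in place of $K$. After at most $k$ additions we obtain (b). ∎

### 4.3. The hard function

**Theorem 4.4.** *Let $n\ge2$, $0<\gamma\le1$ and $0<\eta\le1/2$. There is a constant $B=B(n,\gamma,\eta)$ with the following property. For every deterministic first-order method there is a function $f$ with $\operatorname{Lip}(g-\mathrm{id})\le\eta$, minimizer $\|x^*\|\le1$ and $f(x^*)=0$, on which*

$$\min_{i\le k}\|x_i-x^*\|\ge\exp\big(-B\,p^{k/(n-1)}\big)\qquad\text{for all }k\ge1. \tag{4.11}$$

*Here:*

(a) *if the method uses values and gradients, then $p=1+\gamma$, and $f$ satisfies both (S) and (D) on $\mathbb R^n$ with $M=\eta$;*

(b) *if the method uses only gradients, then $p=1+\gamma/2$, and $f$ satisfies (D) on $\mathbb R^n$ with $M=\eta$.*

*Proof.* We may assume that the method never stops or repeats a point. Otherwise we substitute fresh points and ignore their answers, which can only decrease the left side of (4.11).

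*Parameters.* Let $C_0\ge1$ be a constant for which Lemma 4.3 holds, and put $\zeta_k=\eta(32C_0)^{-k}$. Then $k\zeta_k\le1$ and $C_0^k\zeta_k\le\eta2^{-k-4}$. Set $c_i=1/8$ for $i\le1$, and for $k\ge1$ define

$$R_k=c_{k-n+2},\qquad t_k=\zeta_k^2\min\{c_k,R_k^p\},\qquad c_{k+1}=\frac{t_k}{8k}. \tag{4.12}$$

In particular, $c_{k+1}\le c_k/8$ and $c_k\le R_k<1$.

We construct functions $f_k=h_k(\cdot-z_k)+r_k$ with the following properties.

- The function $f_k$ reproduces the first $k$ answers.
- The point $z_k$ has clearance $4c_k$ from $x_1,\dots,x_k$.
- The centers satisfy $\|z_{k+1}-z_k\|\le t_k$.
- We have $h_k\in\mathcal H(\eta_k)$, where $\eta_k=\eta/4+C_0\sum_{i<k}\zeta_i\le\eta/2$.

The third property implies

$$\|z_l-z_k\|\le2c_k\qquad(l\ge k). \tag{4.13}$$

To start, choose $z_1$ with $\|z_1\|\le1/2$ and $\|z_1-x_1\|\ge1/2$. Take $h_1=\frac12\|\cdot\|^2$ and $r_1=0$, and answer the first evaluation from $f_1$.

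*Induction.* Suppose that the method asks for $x_{k+1}$. Let $I=\{i:1\le i\le k-n+2\}$, and let $J$ contain the remaining indices up to $k$. By (4.13), $z_k$ has clearance $2R_k$ from the points indexed by $I$.

Since $|J|\le n-2$, some two-dimensional subspace is orthogonal to all the vectors $\nabla h_k(x_j-z_k)$, $j\in J$. Consider the disk of radius $t_k$ about $z_k$ that is parallel to this subspace.

The points of the disk within distance $4c_{k+1}$ of a given line lie in a strip of width $8c_{k+1}$. The $k$ lines joining $x_{k+1}$ to the earlier points therefore exclude an area of at most $16kc_{k+1}t_k=2t_k^2<\pi t_k^2$. Choose $z_{k+1}$ in the remaining part of the disk. Since $4c_k-t_k\ge4c_{k+1}$, it has clearance $4c_{k+1}$ from all $k+1$ points.

Apply the appropriate part of Lemma 4.3 to $h_k$ and $x_1,\dots,x_k$, with $w=z_{k+1}-z_k$ and parameters $c_k,R_k,\zeta_k$. Call the resulting functions $h_{k+1}$ and $\phi_k$, and put $r_{k+1}=r_k+\phi_k$. All earlier answers are preserved. We answer the new evaluation from $f_{k+1}$.

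By (4.12), $\Lambda\le\zeta_kR_k^{p-1}$. In case (a) this gives

$$\operatorname{Lip}\nabla\phi_k\le\eta2^{-k-4}R_k^\gamma. \tag{4.14}$$

In case (b) we have $2(p-1)=\gamma$, and so

$$\operatorname{Lip}\nabla\phi_k\le\eta2^{-k-4},\qquad\|\nabla\phi_k(x)\|\le\eta2^{-k-4}R_k^\gamma\|x-z_{k+1}\|. \tag{4.15}$$

*The limit.* By (4.13), the centers converge to a point $x^*$ with $\|x^*\|\le3/4$ and $\|z_{k+1}-x^*\|\le R_k/4$. Thus $\phi_k$ vanishes on $B(x^*,R_k/4)$.

The series $r=\sum_k\phi_k$ converges locally in $C^1$, and $\operatorname{Lip}\nabla r\le\eta/16$. By the Arzelà–Ascoli theorem, a subsequence of $h_k$ converges locally in $C^1$ to some $h\in\mathcal H(\eta/2)$. The function

$$f=h(\cdot-x^*)+r$$

reproduces every answer. It satisfies $\operatorname{Lip}(g-\mathrm{id})\le\eta$, $g(x^*)=0$ and $f(x^*)=0$.

Write $e=\|x-x^*\|$. In case (a), only terms with $R_k<4t$ contribute to $r$ on $B(x^*,t)$. By (4.14), $\nabla r$ is $\frac\eta4t^\gamma$-Lipschitz on that ball. Hence

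$$\|\nabla r(x)\|\le\tfrac\eta4e^{1+\gamma},\qquad\|\nabla^2r(x)\|\le\tfrac\eta4e^\gamma\quad\text{almost everywhere}. \tag{4.16}$$

The first bound holds everywhere and gives (D) with $G=\nabla h$. Homogeneity gives $\nabla^2h(u)u=\nabla h(u)$ almost everywhere, so (S) holds as well.

In case (b), a term contributes at $x$ only if $R_k\le4e$, and then $\|x-z_{k+1}\|\le2e$. Summing (4.15) gives

$$\|\nabla r(x)\|\le\tfrac\eta2e^{1+\gamma}, \tag{4.17}$$

which proves (D).

*The rate.* The clearance of $z_k$ and (4.13) give $\|x_i-x^*\|\ge2c_k$ for $i\le k$. Put $a_k=\log(1/c_k)$. By (4.12), there is $b=b(\eta)$ such that

$$a_{k+1}\le\max\{a_k,\ p\,a_{k-n+2}\}+bk.$$

Let $q=p^{1/(n-1)}$ and $B_k=\max_{3-n\le i\le k}a_iq^{-i}$. Then $B_{k+1}\le B_k+bkq^{-k-1}$. Since $q>1$, the sequence $B_k$ is bounded, and (4.11) follows. ∎

Thus no deterministic method can guarantee an R-order above $p^{1/(n-1)}$ per evaluation. This remains so if the optimal value is known and the condition number is arbitrarily close to one.

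## 5. Generalization of the new technique

For a fixed number of evaluations, the nonsmoothness can be confined to the minimizer. On $\mathcal D_\gamma$, the higher derivatives can also be made uninformative.

**Theorem 5.1.** *Let $n\ge2$ and $0<\gamma\le1$. Fix a deterministic method and an integer $N$. The following statements hold with a constant $B$ depending only on $n$ and $\gamma$.*

1. *In either case of Theorem 4.4, the bound (4.11) holds for $k\le N$ on a function that is $C^\infty$ away from $x^*$. This function belongs to $\mathcal S_\gamma\cap\mathcal D_\gamma$ in case (a), and to $\mathcal D_\gamma$ in case (b).*
2. *Suppose that the method also receives all existing derivatives of order at least two. Then (4.11) holds for $k\le N$ on a function in $\mathcal D_\gamma$ that is $C^\infty$ away from $x^*$. Here $p=1+\gamma$ if the method receives function values, and $p=1+\gamma/2$ if it does not.*

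*Proof.* Let $\eta$ be a sufficiently small absolute constant. Stop the preceding construction at $f_N$, and put $x^*=z_N$. The distance bounds for $k\le N$ and the estimate (4.16) or (4.17) hold as before. The remainder $r_N$ now vanishes near $x^*$.

Replace $h_N(u)$ by the average of $h_N(Qu)$ over rotations $Q$, with respect to a smooth probability density concentrated near the identity. The result belongs to $\mathcal H(\eta/2)$ and is smooth away from $0$. Next mollify $r_N$. If the mollification radius is small enough, the result still vanishes near $x^*$, and the bounds (4.16) or (4.17) at most double.

These operations change the jets at $x_1,\dots,x_N$ by arbitrarily small amounts. Restore the jets by adding affine functions times fixed smooth cutoffs, whose compact supports are disjoint and avoid $x^*$. The additions are arbitrarily small in $C^2$. This proves the first statement.

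For the second, turn the given method into a first-order method by always telling it that the Hessian is the identity and that all higher derivatives vanish. Let $f$ be the function that the first statement provides for this method. Put

$$Q_i(x)=f(x_i)+g(x_i)^T(x-x_i)+\tfrac12\|x-x_i\|^2,$$

$$\tilde f(x)=f(x)+\sum_{i=1}^N\chi\big((x-x_i)/t\big)\big(Q_i(x)-f(x)\big).$$

Each difference $Q_i-f$ has $\eta$-Lipschitz gradient, and its value and gradient vanish at $x_i$. For small $t$, the supports are disjoint and stay away from $x^*$. The sum then has Hessian at most $C\eta$ and gradient at most $C\eta t$ in norm. Hence $\tilde f\in\mathcal D_\gamma$ for small $t$, with the same minimizer.

Near $x_i$, the function $\tilde f$ equals $Q_i$. The derivatives that we supplied are therefore its true derivatives, and the original method generates the same points on $\tilde f$. ∎

*Proof of Theorem 1.1.* By (4.11), reaching accuracy $\varepsilon$ within $N$ evaluations requires $Bp^{N/(n-1)}\ge\log(1/\varepsilon)$. Theorem 4.4(a) gives the three lower bounds with $p=1+\gamma$, since a method may ignore function values. Theorem 4.4(b) gives the fourth, and Theorem 5.1 covers higher derivatives.

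For the upper bounds, start at $0$. On either class, the step $x\mapsto x-g(x)$ at least halves the distance to $x^*$. After a number of such steps depending only on $n$ and $\gamma$, (3.1) applies and its constant satisfies $C^{1/(p-1)}\|x-x^*\|\le1/2$.

Now iterate $x\mapsto x+\hat d(x)$ without line search, using the appropriate case of Theorem 3.4. Each iteration costs $n+1$ evaluations, and cases 2 and 3 use no function values. After $j$ iterations the error is at most a constant times $2^{-p^j}$. This proves (1.5). ∎

**Corollary 5.2.** *Let $n\ge2$ and $0<\gamma\le1$. On $\mathcal D_\gamma$, let $N_1(\varepsilon)$ be the complexity with values and gradients. Let $N_0(\varepsilon)$ be the complexity without values, with or without higher derivatives. As $\varepsilon\to0$, every limit point of $N_0(\varepsilon)/N_1(\varepsilon)$ lies in*

$$\Big[\frac{n-1}{n+1}\,\kappa_\gamma,\ \frac{n+1}{n-1}\,\kappa_\gamma\Big],\qquad\kappa_\gamma=\frac{\log(1+\gamma)}{\log(1+\gamma/2)}.$$

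*The left endpoint exceeds one for every $n\ge4$.*

*Proof.* The interval comes from (1.5). For the last claim it suffices to treat $n=4$. The function $3\log(1+\gamma)-5\log(1+\gamma/2)$ vanishes at $0$, increases up to $\gamma=1/2$, and then decreases to $\log(256/243)>0$ at $\gamma=1$. It is therefore positive on $(0,1]$. ∎

The factor $\kappa_\gamma$ equals $1.709\ldots$ at $\gamma=1$ and tends to $2$ as $\gamma\to0$.

## 6. Conclusion

We have determined the leading term of the deterministic evaluation complexity on $\mathcal D_\gamma$ and $\mathcal S_\gamma$ to within the factor $(n+1)/(n-1)$. On $\mathcal D_\gamma$, function values give a strict gain for $n\ge4$, and higher derivatives cannot replace them. Up to that factor, the whole gain is obtained by putting the Zhang–Deng–Chen term on the right-hand side of the Dai–Liao condition. On $\mathcal S_\gamma$, first-order methods obey the same bounds with and without values.

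The exact coefficient between $n-1$ and $n+1$ is not determined here. Neither is the separation for $n=2,3$, nor the complexity of randomized methods. The results concern exact evaluations at high accuracy, and we make no claim about performance in floating-point arithmetic.
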